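\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage[authoryear]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\numberwithin{equation}{section}

\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\HK}{\mathcal{H}_K}
\newcommand{\eps}{\varepsilon}

\title{An elementary proof of the learning rates for the partially linear support vector machine in high dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the learning rates of Xia, Hou and Lv for the partially linear support vector machine with a Lasso penalty and a kernel penalty. Convexity reduces the problem to an empirical process on a single ball. On that ball, the linear coordinates and the kernel component are handled by the same exponential moment bound, which follows from the concavity of the square root. The proof uses no peeling, no concentration theorem for empirical processes and no quoted bound on Rademacher complexities. It gives the same rates with higher confidence, and it needs the Bernstein condition only near the target.
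\end{abstract}

\section{Introduction}

The support vector machine (SVM) builds a classifier by minimizing a penalized hinge loss; see \citet{SC08} for its theory. Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of a pair $(X,Y)$ with $Y\in\{-1,+1\}$. With $\phi(x)=(1-x)_+$, the empirical and population risks are
$$
\R_n(f)=\frac1n\sum_{i=1}^n\phi(Y_if(X_i)),\qquad \R(f)=\E\,\phi(Yf(X)).
$$
In the partially linear model $X=(Z,T)$, where $Z\in\mathbb{R}^p$ and $p$ may far exceed $n$. Given a reproducing kernel Hilbert space (RKHS) $\HK$, the hypothesis space is
$$
\mathcal{F}=\{f(X)=\bbeta'Z+g(T):\ \bbeta\in\mathbb{R}^p,\ g\in\HK\}.
$$
The estimator $\hat f=\hat\bbeta'Z+\hat g(T)$ is any solution of
\begin{equation}\label{method}
\min_{\bbeta,\,g}\Big\{\R_n(\bbeta'Z+g)+\lambda_n\|\bbeta\|_1+\mu_n\|g\|_K^2\Big\}.
\end{equation}
The target $f^*=(\bbeta^*)'Z+g^*(T)$ minimizes $\R$ over $\mathcal{F}$, and $\bbeta^*$ has $s$ nonzero entries.

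The least squares analogue of \eqref{method} was studied by \citet{MvdG15}. For the hinge loss, \citet*{XHL20} bounded the excess risk and the errors of both components. Their proof controls a weighted empirical process at all scales. Besides symmetrization and contraction, it uses a peeling in three parameters, two applications of Talagrand's concentration inequality, and a uniform bound for kernel classes due to \citet{KY10}. It is known that convexity can replace peeling; see \citet{vdG08}, \citet[Chapter 6]{BvdG11} and \citet*{CLL20a,CLL20b}. That route still needs a deviation bound on a local set. For this, \citet{vdG08} uses Bousquet's form of Talagrand's inequality, and \citet{CLL20b} assume a sub-Gaussian class, which a kernel class need not be.

In this paper we remove both the peeling and the concentration theorem. We write $f-f^*$ as a sum of $p+1$ inner products, one for each coordinate of $Z$ and one for the kernel. After scaling, all $p+1$ features satisfy the same three moment conditions. A few lines (Lemma \ref{hilbert}) show that each of their Rademacher sums has exponential moment at most $p^3$, and Markov's inequality does the rest. Every probabilistic lemma is proved in full, and the only substantial result we quote is Mercer's theorem, which already underlies the definition of the rate.

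Several ideas are borrowed. The convexity step comes from the works just cited, and localization by a penalized excess risk is used in \citet[Chapter 7]{SC08}. \citet{BC11} pass exponential moments through symmetrization and contraction in $\ell_1$-penalized quantile regression. Rescaling the Mercer features is the ellipsoid device of \citet{M02}. Lemma \ref{hilbert} follows the potential method of \citet{P94}, with a different potential; sharper Hilbert space inequalities, with longer proofs, are given by \citet{J26}. Our contribution is the reduction of the whole semi-parametric problem to this one lemma, together with its short proof.

Section 2 lists the conditions and states the rates. Section 3 proves the theorem first and the supporting lemmas afterwards. Section 4 discusses the choice of $\lambda_n$ and a remaining question.

{\bf Notations}. We write $[p]=\{1,\dots,p\}$. For vectors, $\|\cdot\|_q$ is the $\ell_q$-norm, and for functions $\|f\|_2^2=\E f(X)^2$. The relation $a_n\simeq b_n$ means that $a_n/b_n$ stays between two positive constants. The variables $\sigma_1,\dots,\sigma_n$ are independent uniform signs, independent of everything else.

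\section{Conditions and Main Theorems}

Let $K$ be a Mercer kernel on the compact domain of $T$, and fix a constant $\kappa\ge40$ with $K(t,t)\le\kappa^2$ for all $t$. Then $\|u\|_\infty\le\kappa\|u\|_K$ on $\HK$. Mercer's theorem \citep[Section 4.5]{SC08} provides finitely or countably many eigenvalues $\tau_k>0$ and $L_2$-orthonormal functions $e_k$ such that $K(t,t')=\sum_k\tau_ke_k(t)e_k(t')$ on the support of $T$. On that support, every $u\in\HK$ has a pointwise expansion
\begin{equation}\label{mercer}
u=\sum_ku_ke_k,\qquad \sum_ku_k^2=\|u\|_2^2,\qquad \sum_k u_k^2/\tau_k\le\|u\|_K^2 .
\end{equation}
Following \citet{XHL20}, put
$$
\mathcal{Q}_n(r)=\frac1{\sqrt n}\Big[\sum_k\min\{r^2,\tau_k\}\Big]^{1/2},
$$
denote by $\nu_n$ the least $r>0$ with $\mathcal{Q}_n(r)\le40r^2$, and set
$$
\eps_n=\sqrt{\frac{\log p}{n}},\qquad \gamma_n=\max\{\nu_n,\eps_n\},\qquad r_n=\gamma_n+\sqrt{\frac{s\log p}{n}} .
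$$
Since $\sum_k\tau_k=\E K(T,T)\le\kappa^2$, we have $\nu_n\le\kappa$. Since $\mathcal{Q}_n(r)/r^2$ decreases in $r$, we also have
\begin{equation}\label{trace}
\sum_k\frac{\tau_k}{\tau_k+\gamma_n^2}\le\frac{n\mathcal{Q}_n(\gamma_n)^2}{\gamma_n^2}\le 40^2n\gamma_n^2\le\kappa^2n\gamma_n^2 .
\end{equation}

The assumptions are those of \citet{XHL20}, except that the second is weakened.

{\bf Assumption A}. (i) $\|Z\|_\infty\le C_0$. (ii) The eigenvalues of $\E[ZZ']$ are at most $\Lambda_{\max}$.

{\bf Assumption B}. For some $C_1>0$, $\zeta\ge2$ and $\delta_0\in(0,\infty]$, every $f\in\mathcal{F}$ with $\R(f)-\R(f^*)\le\delta_0$ satisfies
$$
\R(f)-\R(f^*)\ge C_1\|f-f^*\|_2^\zeta .
$$

The original condition is the case $\delta_0=\infty$. Allowing finite $\delta_0$ matters, for a reason noted by \citet{CLL20a}: a $1$-Lipschitz loss has $\R(f)-\R(f^*)\le\|f-f^*\|_2$, so the global condition cannot hold on a class that is unbounded in $L_2$, such as $\mathcal{F}$. Our proof makes no use of this inconsistency. Section 4 gives a model that satisfies all three assumptions with $\delta_0=1$.

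Let $Z_T$ be the residual of $Z$ after each coordinate is projected onto the $L_2$-closure of $\{g(T):g\in\HK\}$.

{\bf Assumption C}. The eigenvalues of $\E[Z_TZ_T']$ are at least $\Lambda_{\min}>0$.

For $h=\bb'Z+u(T)$ with $u\in\HK$, the variables $\bb'Z_T$ and $h-\bb'Z_T$ are orthogonal. Hence Assumptions C and A(ii) give
\begin{equation}\label{separate}
\|\bb\|_2\le\Lambda_{\min}^{-1/2}\|h\|_2,\qquad \|u\|_2\le\|h\|_2+\Lambda_{\max}^{1/2}\|\bb\|_2 .
\end{equation}

Below, a \emph{constant} may depend on $C_0,C_1,\zeta,\Lambda_{\min},\Lambda_{\max},\kappa,\|g^*\|_K$, on $A$, and on the constants in the choice of $\lambda_n$ and $\mu_n$. It does not depend on $n$, $p$ or $s$.

\begin{thm}\label{main}
Suppose that Assumptions A, B and C hold and $p\ge3$. Fix $A>0$. Take $\mu_n\simeq\gamma_n^2$ and $\lambda_n=c_\lambda\sqrt{\log p/n}$ with a fixed $c_\lambda\ge4(A+5)C_0$. There are constants $C$ and $L$ with the following property. If $\delta_n:=Cr_n^{\zeta/(\zeta-1)}\le\delta_0$, then with probability at least $1-p^{-A}$ every solution of \eqref{method} satisfies
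\begin{equation}\label{risk}
\R(\hat f)-\R(f^*)\le\delta_n=O\Big(\big(\gamma_n+\sqrt{s\log p/n}\big)^{\frac{\zeta}{\zeta-1}}\Big)
\end{equation}
and
\begin{equation}\label{error}
\|\hat\bbeta-\bbeta^*\|_2+\|\hat g-g^*\|_2\le L\delta_n^{1/\zeta}=O\Big(\big(\gamma_n+\sqrt{s\log p/n}\big)^{\frac{1}{\zeta-1}}\Big).
\end{equation}
\end{thm}

These are the rates in Theorem 1 of \citet{XHL20}, and $1-p^{-A}$ exceeds their confidence $1-2p^{-A/2}-16p^{3-A}$. The condition $\delta_n\le\delta_0$ is void under their form of Assumption B, and it holds for large $n$ whenever $r_n\to0$. Their statement writes $\lambda_n=\sqrt{\log p/n}$ with the constant suppressed. Their proof requires a large constant depending on $A$ and $C_0$, imposed just before their (3.9), and $c_\lambda$ makes it explicit. Section 4 shows that such a constant is necessary once Assumption B is put in a satisfiable form.

The proof uses $p$ only as an upper bound on the dimension of $Z$. So $p$ may be replaced throughout by any $\tilde p\ge\max\{p,3\}$, which also covers small or fixed dimensions.

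The two standard families of kernels follow at once. In both corollaries we keep the conditions and the confidence of Theorem \ref{main}, and assume $s\ge1$.

\begin{cor}
If $K$ has rank $m$, the $O$-bounds \eqref{risk} and \eqref{error} hold with $r_n$ replaced by $\big((s\log p+m)/n\big)^{1/2}$.
\end{cor}

Indeed $\mathcal{Q}_n(r)\le r\sqrt{m/n}$, so $\nu_n^2\le m/n$.

\begin{cor}
If $\tau_k\le ck^{-2\alpha}$ with $\alpha>1/2$, the $O$-bounds \eqref{risk} and \eqref{error} hold with $r_n$ replaced by $\big(s\log p/n+n^{-2\alpha/(2\alpha+1)}\big)^{1/2}$.
\end{cor}

Here $n\mathcal{Q}_n(r)^2\le\int_0^\infty\min\{r^2,cx^{-2\alpha}\}\,dx=O(r^{2-1/\alpha})$, which gives $\nu_n^2=O(n^{-2\alpha/(2\alpha+1)})$.

\section{Proofs}

We show that, on one deterministic surface surrounding the target, the objective in \eqref{method} is larger than at the target. Convexity then keeps every minimizer inside that surface.

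\subsection{Proof for Theorem 1}

For $\theta=(\bb,u)\in\mathbb{R}^p\times\HK$, put $h_\theta(X)=\bb'Z+u(T)$ and
$$
\mathcal{E}(\theta)=\R(f^*+h_\theta)-\R(f^*)\ge0 .
$$
Let $\hat\theta=(\hat\bbeta-\bbeta^*,\hat g-g^*)$ and $\delta=\delta_n$, with $C\ge1$ to be chosen. By Assumption B and \eqref{separate}, there is a constant $L$, independent of $C$, such that
\begin{equation}\label{curv}
\mathcal{E}(\theta)\le\delta\quad\Longrightarrow\quad\|\bb\|_2+\|u\|_2\le L\delta^{1/\zeta}.
\end{equation}
Thus \eqref{risk} implies \eqref{error}, and it suffices to prove $\mathcal{E}(\hat\theta)\le\delta$.

The case $\eps_n>1$ is trivial. Comparing $\hat f$ with $0$ gives $\lambda_n\|\hat\bbeta\|_1+\mu_n\|\hat g\|_K^2\le1$, so $\R(\hat f)\le1+C_0/\lambda_n+\kappa/\sqrt{\mu_n}$ is bounded by a constant, while $\delta\ge C$. From now on $\eps_n\le1$, and hence $\gamma_n\le\kappa$.

Let $\mathcal{L}(\theta)$ be the objective of \eqref{method} at $(\bbeta^*+\bb,g^*+u)$ minus its value at $(\bbeta^*,g^*)$. It is convex, with $\mathcal{L}(0)=0$ and $\mathcal{L}(\hat\theta)\le0$. Define
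\begin{align*}
\mathcal{D}(\theta)&=\mathcal{E}(\theta)+\lambda_n\|\bb\|_1+\mu_n\|u\|_K^2,\\
\mathcal{G}(\theta)&=\mathcal{E}(\theta)-\big[\R_n(f^*+h_\theta)-\R_n(f^*)\big].
\end{align*}
Sparsity gives $\|\bbeta^*+\bb\|_1-\|\bbeta^*\|_1\ge\|\bb\|_1-2\sqrt s\|\bb\|_2$. Expanding $\|g^*+u\|_K^2$ as well, we obtain
\begin{equation}\label{basic}
\mathcal{L}(\theta)\ge\mathcal{D}(\theta)-\mathcal{G}(\theta)-2\lambda_n\sqrt s\|\bb\|_2-2\mu_n\|g^*\|_K\|u\|_K .
\end{equation}
The only random term on the right is $\mathcal{G}$. We control it on one ball of the norm
$$
N(\theta)=C_0\eps_n\|\bb\|_1+\kappa\gamma_n\big(\|u\|_2^2+\gamma_n^2\|u\|_K^2\big)^{1/2},
$$
by the following lemma, which is proved in Section 3.2.

\begin{lem}\label{ball}
Suppose that Assumption A(i) holds and $1\le\log p\le n$. Put $D_0=2(A+5)$. For each fixed $\Delta>0$, with probability at least $1-p^{-A}$,
$$
\sup_{N(\theta)\le\Delta}\mathcal{G}(\theta)\le D_0\Delta .
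$$
\end{lem}

On the surface $\{\mathcal{D}=\delta\}$ we have $\|\bb\|_1\le\delta/\lambda_n$, $\|u\|_K\le\sqrt{\delta/\mu_n}$ and the bound in \eqref{curv}. Therefore
$$
N(\theta)\le\Delta:=\frac{C_0\delta}{c_\lambda}+\kappa\gamma_n\Big(L\delta^{1/\zeta}+\gamma_n\sqrt{\delta/\mu_n}\Big).
$$
We work on the event of Lemma \ref{ball} for this $\Delta$. Since $D_0C_0/c_\lambda\le1/2$, inequality \eqref{basic} gives, everywhere on the surface,
\begin{align*}
\mathcal{L}(\theta)&\ge\frac\delta2-L\big(D_0\kappa\gamma_n+2\lambda_n\sqrt s\big)\delta^{1/\zeta}-\Big(\frac{D_0\kappa\gamma_n^2}{\sqrt{\mu_n}}+2\|g^*\|_K\sqrt{\mu_n}\Big)\delta^{1/2}\\
&\ge\frac\delta2-M\big(r_n\delta^{1/\zeta}+\gamma_n\delta^{1/2}\big),
\end{align*}
where the constant $M$ does not depend on $C$. As $\zeta\ge2$ and $\gamma_n\le\kappa$,
$$
r_n\delta^{1/\zeta}=C^{-\frac{\zeta-1}{\zeta}}\delta\le\frac{\delta}{\sqrt C},\qquad
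\gamma_n^2\le\kappa\gamma_n^{\frac{\zeta}{\zeta-1}}\le\frac{\kappa\delta}{C}.
$$
Choosing $\sqrt C>2M(1+\sqrt\kappa)$ therefore makes $\mathcal{L}>0$ on $\{\mathcal{D}=\delta\}$.

If $\mathcal{D}(\hat\theta)>\delta$, then by continuity $\mathcal{D}(t\hat\theta)=\delta$ for some $t\in(0,1)$. Convexity gives $\mathcal{L}(t\hat\theta)\le t\mathcal{L}(\hat\theta)\le0$, a contradiction. Hence $\mathcal{E}(\hat\theta)\le\mathcal{D}(\hat\theta)\le\delta$. \hfill$\Box$

\subsection{The semi-parametric empirical process on one ball}

Lemma \ref{ball} rests on two elementary inequalities. The first takes the place of Talagrand's concentration inequality.

\begin{lem}\label{hilbert}
Let $a\ge1$, and let $\xi,\xi_1,\dots,\xi_n$ be i.i.d.\ in a separable Hilbert space, with
\begin{equation}\label{three}
\|\xi\|\le1\ \text{a.s.},\qquad \sup_{\|v\|\le1}\E\langle v,\xi\rangle^2\le\frac an,\qquad \E\|\xi\|^2\le\frac{a^2}n .
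\end{equation}
Then $\E\exp\big\|\sum_{i=1}^n\sigma_i\xi_i\big\|\le e^{3a}$.
\end{lem}

\begin{proof}
Let $\Phi(x)=(a^2+\|x\|^2)^{1/2}$. Fix $x$ and put $v=x/\Phi(x)$, so that $\|v\|\le1$. The square root lies below its tangent, so
$$
\Phi(x+y)\le\Phi(x)+\frac{2\langle x,y\rangle+\|y\|^2}{2\Phi(x)}\le\Phi(x)+\langle v,y\rangle+\frac{\|y\|^2}{2a}.
$$
By \eqref{three}, the variable $\omega=\frac12\langle v,\xi\rangle^2+\frac1{2a}\|\xi\|^2$ lies in $[0,1]$ and has mean at most $a/n$. Using $\cosh z\le e^{z^2/2}$ and $e^\omega\le1+2\omega$, we get
$$
\E\,e^{\Phi(x+\sigma_1\xi)-\Phi(x)}\le\E\Big[\cosh\langle v,\xi\rangle\,e^{\|\xi\|^2/(2a)}\Big]\le\E\,e^{\omega}\le1+\frac{2a}n .
$$
Apply this conditionally, with $x$ equal to each partial sum in turn. Since $\Phi(0)=a$, we find $\E\exp\Phi(\sum_i\sigma_i\xi_i)\le e^a(1+2a/n)^n\le e^{3a}$. Finally, $\|x\|\le\Phi(x)$.
\end{proof}

The second is the one-sided form of the classical contraction principle \citep[Theorem 4.12]{LT91}. We include a proof for completeness.

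\begin{lem}\label{contract}
Let $H\subset\mathbb{R}^n$ be nonempty and bounded, let $\eta>0$, and let $\psi_1,\dots,\psi_n$ be $1$-Lipschitz functions on $\mathbb{R}$ that vanish at $0$. Then
$$
\E\exp\Big(\eta\sup_{x\in H}\sum_i\sigma_i\psi_i(x_i)\Big)\le\E\exp\Big(\eta\sup_{x\in H}\sum_i\sigma_ix_i\Big).
$$
\end{lem}

\begin{proof}
We replace the $\psi_i$ by the identity one at a time. Condition on all signs but $\sigma_i$, and let $F(x)$ be the sum of the other terms. Let $m_1\ge m_2$ be the two numbers $\eta\sup_x\{F(x)\pm\psi_i(x_i)\}$, and let $\bar m_1\ge\bar m_2$ be the two numbers $\eta\sup_x\{F(x)\pm x_i\}$. Then $m_1\le\bar m_1$ because $|\psi_i(x_i)|\le|x_i|$, and the Lipschitz property gives
$$
m_1+m_2\le\eta\sup_{x,y\in H}\{F(x)+F(y)+|x_i-y_i|\}=\bar m_1+\bar m_2 .
$$
The replacement does not decrease the expectation, since by convexity
\[
\sum_{k=1}^2(e^{\bar m_k}-e^{m_k})\ge\sum_{k=1}^2e^{m_k}(\bar m_k-m_k)\ge e^{m_2}\sum_{k=1}^2(\bar m_k-m_k)\ge0 .\qedhere
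\]
\end{proof}

{\bf Proof for Lemma 1.} All suprema are over the ball $\{N(\theta)\le\Delta\}$. They are measurable, because the ball is separable and the processes are continuous. Put $W=\sup\mathcal{G}(\theta)$ and $\eta=\eps_n^2/\Delta$.

We first remove the loss. The functions
$$
\psi_i(x)=\phi\big(Y_if^*(X_i)\big)-\phi\big(Y_i(f^*(X_i)+x)\big)
$$
are $1$-Lipschitz and vanish at $0$. With $U_i(\theta)=\psi_i(h_\theta(X_i))$ we have $n\mathcal{G}=\sum_i(U_i-\E U_i)$. Let $\tilde U_i$ be the same processes built from an independent sample. Then
\begin{align}
\E\,p^{W/(2\Delta)}=\E\,e^{\eta nW/2}
&\le\E\exp\Big(\frac\eta2\sup\sum_i\sigma_i(U_i-\tilde U_i)\Big)\nonumber\\
&\le\E\exp\Big(\eta\sup\sum_i\sigma_iU_i\Big)\nonumber\\
&\le\E\exp\Big(\eta\sup\sum_i\sigma_ih_\theta(X_i)\Big).\label{sym}
\end{align}
The first inequality uses Jensen's inequality and the symmetry of $U_i-\tilde U_i$. The second uses $e^{(x+y)/2}\le(e^x+e^y)/2$. The third is Lemma \ref{contract}, applied conditionally on the data.

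Next we split $h_\theta$ into $p+1$ blocks. For $j\in[p]$, define the scalars $\xi^{(j)}=\eps_nZ^{(j)}/C_0$ and $w_j=C_0\eps_nb_j$. For the kernel part, define the $\ell_2$-vectors
$$
\xi^{(0)}=\frac{\eps_n^2}{\kappa\gamma_n}\bigg(\sqrt{\frac{\tau_k}{\tau_k+\gamma_n^2}}\;e_k(T)\bigg)_k,\qquad
w_0=\kappa\gamma_n\bigg(\sqrt{\frac{\tau_k+\gamma_n^2}{\tau_k}}\;u_k\bigg)_k .
$$
By \eqref{mercer}, $\eps_n^2h_\theta(X)=\sum_{j=0}^p\langle w_j,\xi^{(j)}\rangle$ and $\sum_{j=0}^p\|w_j\|\le N(\theta)$. Writing $V_j=\sum_i\sigma_i\xi^{(j)}(X_i)$, we conclude that
\begin{equation}\label{dual}
\eta\sup\sum_i\sigma_ih_\theta(X_i)\le\max_{0\le j\le p}\|V_j\| .
\end{equation}

Every block satisfies \eqref{three} with $a=\log p=n\eps_n^2$. For $j\in[p]$ this is clear from $|\xi^{(j)}|^2\le a/n\le1$. For $j=0$, we use $\eps_n\le\gamma_n$ together with the expansion of $K$, the orthonormality of the $e_k$, and \eqref{trace}:
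\begin{gather*}
\|\xi^{(0)}\|^2\le\frac{\eps_n^4K(T,T)}{\kappa^2\gamma_n^4}\le1,\qquad
\sup_{\|v\|\le1}\E\langle v,\xi^{(0)}\rangle^2\le\frac{\eps_n^4}{\kappa^2\gamma_n^2}\le\frac an,\\
\E\|\xi^{(0)}\|^2=\frac{\eps_n^4}{\kappa^2\gamma_n^2}\sum_k\frac{\tau_k}{\tau_k+\gamma_n^2}\le n\eps_n^4=\frac{a^2}n .
\end{gather*}
Now \eqref{sym}, \eqref{dual} and Lemma \ref{hilbert} give
$$
\E\,p^{W/(2\Delta)}\le\sum_{j=0}^p\E\,e^{\|V_j\|}\le(p+1)p^3\le p^5 .
$$
By Markov's inequality, $\mathbb{P}\big(W>2(A+5)\Delta\big)\le p^{-A}$. \hfill$\Box$

\section{Discussion and Future Work}

We have derived the rates for the partially linear SVM from one exponential moment on one ball. The hinge loss entered the main argument only through its convexity and Lipschitz continuity. When $\log p\le n$, the inequality $\mathcal{D}(\hat\theta)\le\delta_n$ also bounds $\|\hat\bbeta-\bbeta^*\|_1$ and $\|\hat g-g^*\|_K$.

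The following example plays no part in the proof. It shows that the assumptions can hold with constants free of $p$, and that one cannot always take $c_\lambda=1$. Let $K\equiv1$, let $Z$ have independent coordinates uniform on $\{-10,10\}$, and let $Y$ be independent of $X$ with $\mathbb{P}(Y=1)=3/4$. Assumptions A and C are immediate. We have $\E\phi(Yx)\ge\frac12+\frac14|x-1|$, with equality at $x=1$. Hence $f^*\equiv1$ and $s=0$, and Khintchine's inequality gives
$$
\R(f)-\R(f^*)\ge\tfrac14\E|f-1|\ge c\|f-1\|_2,\qquad f\in\mathcal{F},
$$
with an absolute $c>0$. So Assumption B holds with $\zeta=2$, $C_1=c^2$ and $\delta_0=1$.

Now take $p=\lceil n^{3/2}\rceil$ and $c_\lambda=1$, and suppose that $\R(\hat f)-\R(f^*)\le C\log p/n$ for a fixed $C$, as \eqref{risk} would assert. Then $\|\hat f-1\|_\infty\le\sqrt{p+1}\,\|\hat f-1\|_2<1$ for large $n$. The subgradient condition for $\hat\bbeta$ therefore yields weights $q_i\in[0,1]$, with $q_i=1$ whenever $Y_i=-1$, such that $\|\sum_iq_iY_iZ_i\|_\infty\le\sqrt{n\log p}$. After the weights are rounded to multiples of $1/n$, this norm is at most $\sqrt{2n\log n}$ for large $n$.

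Such weights are unlikely to exist. Condition on the labels; with probability tending to one, at least $n/5$ of them are negative. For fixed weights, the $p$ coordinates of $\sum_iq_iY_iZ_i$ are then independent. Each is a sum of independent symmetric terms bounded by $10$, with total variance at least $20n$. By the Berry--Esseen theorem, each exceeds $\sqrt{2n\log n}$ with probability at least
$$
\mathbb{P}\big(\mathcal{N}(0,1)>\sqrt{(\log n)/10}\big)-O(n^{-1/2})\ge n^{-1/4}
$$
for large $n$. A union bound shows that suitable rounded weights exist with probability at most $(n+1)^n\exp(-n^{5/4})\to0$. Thus, with $c_\lambda=1$, the bound \eqref{risk} fails with probability tending to one.

\citet{XHL20} ask whether the error of $\hat\bbeta$ can be freed from the complexity of the kernel. \citet*{ZZL22} obtain such a rate for a functional partially linear SVM, under further conditions. We do not address this question, and it would be interesting to know whether that refinement has an equally elementary proof.

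\end{document}
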